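# Interleaving Can Save a Polynomial Factor in the Multi-Agent Canadian Traveler Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP), edges are blocked independently with known probabilities, and an edge is observed only from its endpoints. Suppose that $n$ agents with a common source and target share their observations and minimize their expected total cost. They may travel one after another, or they may interleave their moves. Interleaving was known to help on some small graphs. We show that its largest possible benefit on graphs with $N$ vertices is a factor of $(N/n)^{\Theta(1)}$, whenever $n\ge2$ and $N/n$ is sufficiently large. In particular, two agents can *both* reach the target at a combined cost polynomially smaller than the optimal cost of one agent. This happens on unweighted undirected graphs with blocking probabilities $0$ and $1/2$. More generally, for every fixed $k$, allowing $k+1$ agents to be active at once instead of $k$ can save a polynomial factor. The exponents in our lower bounds are very small and depend on $k$.

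## Introduction

The stochastic Canadian Traveler Problem (Papadimitriou and Yannakakis 1991; Nikolova and Karger 2008) asks how to cross a graph whose edges fail at random, when a failure is discovered only on arrival at an endpoint. Computing an optimal policy is PSPACE-hard (Fried et al. 2013).

Two multi-agent versions were introduced in (Bnaya et al. 2011). In the *repeated-task* version, each agent finishes its trip before the next one starts. In the *interleaved* version, an agent may wait on the road while others explore. For a fleet of trucks, the question is how much is lost by dispatching them one at a time. That paper conjectured that nothing is lost on disjoint-path graphs. It also gave an example outside this class where interleaving helps, and found that it helped in over 10% of small random instances that were not disjoint-path graphs. How large the loss can be was left open.

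One might expect a small loss for two agents. A second agent pays for all of its travel, and it can only reach places that the first agent could reach. Since edges are independent, what it sees says nothing about the status of any other edge.

We show that the loss can nevertheless be polynomial in the size of the graph. For every $k$ there is a $\gamma>0$ such that, for $n>k$ and sufficiently large $N/n$, limiting the fleet to $k$ active agents can cost $(N/n)^\gamma$ times as much as limiting it to $k+1$ (Theorem 3). The bound applies to all policies and uses no complexity assumption. Conversely, sequential dispatch never loses more than a factor of $\min\{1+16\sqrt N,\,1+2N/n\}$ (Theorem 1).

## Variants of the Canadian Traveler Problem

An instance is an undirected graph on $N$ vertices with positive edge weights, a source $s$ and a target $t$. Each edge is independently *blocked* with a known probability and is otherwise *open*. The outcome, called the *weather*, stays fixed. An edge is *sure* if it is never blocked, and *fair* if it is blocked with probability $1/2$. We assume that some path of sure edges joins $s$ to $t$.

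### Multi-agent CTP

We use the model of (Bnaya et al. 2011). All $n$ agents start at $s$ and must reach $t$. In each step one agent traverses an open edge and pays its weight. Waiting is free. When an agent visits a vertex other than $t$, all agents learn the status of the incident edges. An agent that reaches $t$ takes no further part.

**Definition 1** *An agent is* active *from its first move until it reaches $t$. Let $\mathrm{OPT}(n,k)$ be the least expected total cost of a policy for $n$ agents in which at most $k$ are active at any time.*

Thus $\mathrm{OPT}(n,1)$ is the value of the repeated-task problem CTP-REP($n$), and $\mathrm{OPT}(n,n)$ is the value of the interleaved problem CTP-MULTI($n$). Single-agent CTP has value $\mathrm{OPT}(1,1)$.

**Related variants** Planners that let agents wait for a teammate's observations are developed in (Stadler, Banfi, and Roy 2023). For adversarial blockages, competitive ratios have been studied for communicating teams (Shiri and Salman 2019) and for a vehicle with an aerial scout (Nguyen and Akella 2026). We know of no earlier unbounded separation between $\mathrm{OPT}(n,1)$ and $\mathrm{OPT}(n,n)$.

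The closest separation is due to (Angel et al. 2008). They join two random trees at their leaves. An algorithm that may probe any edge finds a path between the roots by exploring the trees in step, while an algorithm confined to the part it has reached needs exponentially many probes. We borrow the idea of exploring in step. Their example does not itself separate two travelers from one, because a traveler at the second root is already at the target.

## Limits on the Benefit of Interleaving

In a *followers* policy, the first agent explores and the others take the cheapest path it has found. Such policies give the following upper bound.

**Theorem 1** *On every instance,*
$$\mathrm{OPT}(n,1)\le\min\{1+16\sqrt N,\ 1+2N/n\}\cdot\mathrm{OPT}(n,n).$$

**Proof:** Let $d$ be the distance from $s$ to $t$ in the actual weather. Every policy pays at least $nd$. The first agent can run Dijkstra's algorithm, making a round trip from $s$ to each vertex settled before $t$. This costs at most $2Nd$. All agents then take a shortest path, which proves the second bound.

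For the first bound, fix a deterministic optimal interleaved policy $\pi$, and let $X$ be its cost in the actual weather. The first agent works in phases with budgets $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, where $\lambda_0$ is the least edge weight. A *cluster* is a component of the graph on the vertices other than $t$ formed by the open edges of weight at most $\lambda/\sqrt N$.

In each phase the agent tours the cluster of $s$ depth-first. It then simulates $\pi$ for as long as the simulated cost is at most $\lambda$. Whenever a simulated agent enters a cluster not yet toured in this phase, the real agent follows that agent's walk from $s$, tours the cluster, and returns. This happens at most $\sqrt N$ times. A phase therefore costs at most $2\lambda\sqrt N+2N\lambda/\sqrt N=4\lambda\sqrt N$.

The simulation finishes once $\lambda\ge X$, so all phases together cost at most $16X\sqrt N$. All agents then take the cheapest of the $n$ simulated walks, at total cost at most $X$. □

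## Theoretical Results on One-Sided Graphs

Fix $k\ge1$ and put $\kappa=k+1$. A group of $\kappa$ agents is called the *team*. All constants below, including those in $O(\cdot)$, depend only on $k$. We first separate the team from $k$ agents under a simpler sensing rule. The next section returns to the ordinary rule.

### Hard and easy gadgets

**Definition 2** *A* gadget *is an acyclic digraph without isolated vertices, with an* entry *that has no incoming arcs and an* exit *that has no outgoing arcs. Its arcs have nonnegative weights and are open independently. Agents start at the entry. An arc is revealed only when its tail is visited. Once revealed to be open, it may be traversed in both directions.*

In a gadget, a new vertex can only be reached by a forward move. We write $|H|$ for the number of arcs of $H$. A policy on a gadget may stop at any time.

**Definition 3** *A gadget is* $\tau$-hard *if every policy for $k$ agents, possibly randomized, satisfies*
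$$E[\text{cost}]\ge\tau\Pr[\text{the exit is visited}].$$
*It is* $(c,p)$-easy *if some deterministic team policy has expected cost at most $c$ and, with probability at least $p$, ends with the whole team at the exit.*

Hardness bounds the cost per unit of success probability. This is the ratio used to order disjoint paths in (Bnaya, Felner, and Shimony 2009). Scaling all weights scales $\tau$ and $c$ by the same factor.

Let $H^{\parallel R}$ consist of $R$ independent copies of $H$, a new entry and a new exit. Sure arcs of weight $0$ lead from the new entry to the entries of the copies, and from their exits to the new exit.

**Lemma 1** *(a) Let a $\tau$-hard gadget $H$ be part of a larger gadget, whose entry is outside $H$ or is the entry of $H$. Suppose that every outside arc touching $H$ ends at the entry of $H$ or starts at its exit. Then every $k$-agent policy pays, in expectation, at least $\tau\Pr[\text{the exit of }H\text{ is visited}]$ on the arcs of $H$.*

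*(b) If $H$ is $\tau$-hard and $(c,p)$-easy, then $H^{\parallel R}$ is $\tau$-hard and $(2c/p,\,1-(1-p)^R)$-easy.*

**Proof:** (a) Condition on the arcs outside $H$. Until the exit of $H$ is visited, agents enter and leave $H$ only at its entry. Regard agents outside $H$ as waiting at its entry, and stop when the exit is visited. This is a $k$-agent policy on $H$.

(b) For hardness, sum (a) over the copies. The team tries the copies in turn and retraces its steps after each failure. It makes at most $1/p$ attempts in expectation, each of conditional expected cost at most $2c$. □

### The recursive construction

We will construct gadgets $H_0,H_1,\dots$ of size $2^{O(j)}$ such that

$$H_j\text{ is }1\text{-hard and }(\kappa2^{-j},1/2)\text{-easy}.\qquad(1)$$

The gadget $H_0$ is a single sure arc of weight $1$. Assume that $H_0,\dots,H_j$ satisfy (1). The main component of $H_{j+1}$ is a gadget called a *stage*.

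A stage has $\kappa$ *sides*, each made of layers of labeled *gates*. The team keeps one agent on each side through the early layers, so it can advance through gates with the same label on all sides. With only $k$ agents, doing so requires a trip between sides at every layer. Agents that do not reach a common label lose a fixed fraction of their chance to leave the stage. A chain of stages then turns this small loss into a large cost.

Choose the constants in this order:

- $K$ is a power of two with $K\ge4096\kappa^3$.
- $\eta=\kappa^{-K}/8$.
- $h$ is a positive even integer with $(1-\eta)^{h/2}\le1/(Kh)$.
- $b=5\kappa+h+1$.

Put $L=4^{-j}$, $D=K4^j$ and $T=D+j+1$. The layers are numbered $1,\dots,T$. Define
$$m_\ell=D^2\quad(1\le\ell\le D),\qquad m_{T-r}=K4^r\quad(0\le r\le j).$$
These numbers are powers of two, and

$$m_\ell\le m_{\ell-1}\le m_\ell^2,\qquad\sum_\ell\frac1{m_\ell}\le\frac1D+\frac4{3K}\le\frac1{16}.\qquad(2)$$

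**Labels** Let $q_\ell=m_\ell^b$. The labels of layer $\ell$ are the points of the plane $\Lambda_\ell=\mathbb F_{q_\ell}^2$. By (2), $|\Lambda_{\ell-1}|\le q_\ell^4$. We can therefore assign distinct polynomials of degree at most $3$ over $\mathbb F_{q_\ell}$ to the labels $\alpha\in\Lambda_{\ell-1}$. Let $\Gamma(\alpha)\subseteq\Lambda_\ell$ be the graph of the polynomial of $\alpha$. Then

$$|\Gamma(\alpha)|=q_\ell,\qquad|\Gamma(\alpha)\cap\Gamma(\alpha')|\le3\quad(\alpha\ne\alpha').\qquad(3)$$

These sets are the designs of (Nisan and Wigderson 1994). We use them to shorten labels while preserving equality, in the spirit of equality testing with private coins (Ambainis 1996).

**Gates** For every side $a\in\{1,\dots,\kappa\}$, layer $\ell$ and label $\alpha\in\Lambda_\ell$ there is a separate gadget $g(a,\ell,\alpha)$.

- For $\ell\le D$, it is one sure arc of weight $K/D^2$.
- For $\ell=T-r$, it is $H_{j-r}^{\parallel(r+h+\kappa+3)}$ with all weights multiplied by $4^{-r}$.

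By (1) and Lemma 1, every gate of layer $\ell$ is $(K/m_\ell)$-hard. For $0\le r\le j$, a gate of layer $T-r$ is also

$$\big(4\kappa2^{-j-r},\ 1-2^{-(r+h+\kappa+3)}\big)\text{-easy}.\qquad(4)$$

The layers get narrower as the gates get larger. This is what will keep $|H_j|$ singly exponential in $j$.

**Links** For $\ell\ge2$ and $\beta\in\Gamma(\alpha)$, an arc called a *link* leads from the exit of $g(a,\ell-1,\alpha)$ to the entry of $g(a,\ell,\beta)$. It has weight $0$ and is open with probability $m_\ell^{-5}$. Side $a$ consists of the gates and links with index $a$.

**Access arcs** Fix $\alpha_0\in\Lambda_1$. For each $a$, an arc leads from the entry of the stage to the entry of $g(a,1,\alpha_0)$. For each $a$ and $\alpha\in\Lambda_T$, an arc leads from the exit of $g(a,T,\alpha)$ to a new vertex $o(a,\alpha)$. These *access arcs* are sure and have weight $L$. Every walk from one side to another uses at least two of them.

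**Terminals** There is a vertex, called a *terminal*, for each function $f:\Lambda_T\to\{1,\dots,\kappa\}$. A sure arc of weight $0$ leads from $o(a,\alpha)$ to $f$ whenever $f(\alpha)=a$. Thus, for each $\alpha$, the vertices $o(1,\alpha),\dots,o(\kappa,\alpha)$ together reach all terminals. This is a partition system of the kind used for set cover in (Lund and Yannakakis 1994; Feige 1998).

Let $U$ be the number of terminals, and let $\theta$ be the power of $1/2$ with $1/4<\theta U\le1/2$. Each terminal has an arc of weight $0$ to the exit of the stage, open with probability $\theta$. At least one of these *terminal arcs* is open with probability $Q=1-(1-\theta)^U$, and

$$1/5\le Q\le\theta U\le1/2.\qquad(5)$$

Since $m_T=K$, the numbers $U$, $\theta$ and $Q$ do not depend on $j$.

### Crossing a stage with $k$ agents

**Lemma 2** *Let a stage be part of a gadget as in Lemma 1(a), and fix a $k$-agent policy. Let $A$ and $X$ be the events that the entry and the exit of the stage are visited, respectively. Let $c$ be the expected cost paid inside the stage. Then $\Pr[X]\le Q\Pr[A]$, $c\ge\Pr[X]$, and*

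$$c\ \ge\ K\left(\frac{\Pr[A]}4-\kappa^K\Big(\Pr[A]-\frac{\Pr[X]}Q\Big)\right).\qquad(6)$$

**Proof:** No arc of the stage is revealed before its entry is visited, so $A$ is independent of these arcs. Hence $\Pr[X]\le Q\Pr[A]$.

A gate is *crossed* when its exit is first visited. Charge $K/m_\ell$ for each crossed gate of layer $\ell$, and $L$ for each traversal of an access arc. Let $\Phi$ be the total charge. Lemma 1(a), applied to every gate, gives $c\ge E[\Phi]$. On $X$ some gate of layer $T$ is crossed, so $\Phi\ge1$. Hence $c\ge\Pr[X]$.

Call a label of a layer *matched* once its gates on all $\kappa$ sides have been crossed. We prove (6) in four steps.

**(1:) Accidents are rare.** At the moment when $g(a,\ell-1,\alpha)$ is crossed, call $\beta\in\Gamma(\alpha)$ *exposed* if one of the following was crossed earlier, on any side:

- (i) a gate of layer $\ell-1$ with a label $\alpha'\ne\alpha$ such that $\beta\in\Gamma(\alpha')$;
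- (ii) a gate of layer $\ell$ with label $\beta$.

An *accident* occurs if a link from $g(a,\ell-1,\alpha)$ to an exposed label is open.

Consider the crossings in layer $\ell-1$ after which the accumulated charge is still at most $K$. There are at most $m_{\ell-1}$ of them, and none unless $A$ occurs. By (2) and (3), each has at most $3m_{\ell-1}+m_\ell\le4m_{\ell-1}$ exposed labels. The links leaving a gate are unrevealed until it is crossed, so each is open with conditional probability $m_\ell^{-5}$. Therefore

$$\Pr[\Phi\le K\text{ and an accident occurs}]\le\Pr[A]\sum_{\ell\ge2}\frac{4m_{\ell-1}^2}{m_\ell^5}\le\frac{\Pr[A]}4.\qquad(7)$$

**(2:) Without an accident, a match in layer $T$ forces $\Phi>K$.** Suppose that no accident occurs and that $\beta$ is matched in a layer $\ell\ge2$. On each side $a$, the entry of $g(a,\ell,\beta)$ was first reached by an open link from some crossed gate $g(a,\ell-1,\alpha_a)$.

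Consider the last of these $\kappa$ gates of layer $\ell-1$ to be crossed. Its link to $\beta$ is open, so $\beta$ was not exposed at that moment. By (i), all the labels $\alpha_a$ are equal, and their common value became matched at that moment. By (ii), all $\kappa$ gates with label $\beta$ in layer $\ell$ were crossed later.

Starting from a match in layer $T$ and repeating this argument gives times $\nu_1<\dots<\nu_T$ such that each interval $(\nu_{\ell-1},\nu_\ell]$ contains a crossing on every side. There are only $\kappa-1$ agents. In each interval, some agent therefore walks from one side to another. Thus $\Phi\ge2L(T-1)\ge2LD=2K$.

**(3:) Without a match, terminals are missed.** Suppose that $\Phi\le K$ and no accident occurs. At most $K$ labels of layer $T$ have a crossed gate, and by step 2 none of them is matched. For each such label $\alpha$, choose a side $a_\alpha$ on which its gate is not crossed. A terminal $f$ with $f(\alpha)=a_\alpha$ for all these labels is never visited. There are at least $\kappa^{-K}U$ such terminals.

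**(4:) Missed terminals reduce $\Pr[X]$.** Define three events:

- $Z$: all terminal arcs are blocked.
- $Z_f$: the arc of $f$ is the only open terminal arc.
- $V_f$: the event $A$ occurs and $f$ is never visited.

Changing the status of the terminal arc of $f$ does not affect $V_f$. Hence $\Pr[V_f\cap Z]\le\Pr[V_f\cap Z_f]/\theta$. The events $V_f\cap Z_f$ and $X$ are pairwise disjoint subsets of $A\setminus Z$, which has probability $Q\Pr[A]$. So
$$\sum_f\Pr[V_f\cap Z]\le\frac{Q\Pr[A]-\Pr[X]}\theta.$$
Let $F$ be the event that $A$ and $Z$ occur, $\Phi\le K$, and there is no accident. By step 3 and (5),

$$\Pr[F]\le\frac{\kappa^K}{\theta U}\big(Q\Pr[A]-\Pr[X]\big)\le\kappa^K\Big(\Pr[A]-\frac{\Pr[X]}Q\Big).\qquad(8)$$

Finally, (5), (7) and Markov's inequality give
$$\frac{\Pr[A]}2\le\Pr[A\cap Z]\le\frac{E[\Phi]}K+\frac{\Pr[A]}4+\Pr[F].$$
Substituting (8) and $E[\Phi]\le c$ proves (6). □

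### Crossing a stage with $k+1$ agents

**Lemma 3** *Some deterministic team policy on the stage has expected cost at most $32\kappa^42^{-j}$ and brings the team to the exit with probability between $(1-\frac1{2h})Q$ and $Q$.*

**Proof:** The team matches one label in each layer, starting with $\alpha_0$. Having matched $\alpha$ in layer $\ell-1$, it selects a label $\beta\in\Gamma(\alpha)$ whose links from $\alpha$ are open on all sides.

- In layers $1,\dots,D$, agent $a$ stays on side $a$ and crosses its gates alone.
- In each later layer, the team handles the sides in turn. It gathers at the entry of the selected gate and runs the policy of (4). To gather, it uses only previously traversed arcs and the selected link.
- Once $\beta$ is matched in layer $T$, agent $a$ goes to $o(a,\beta)$ and visits the adjacent terminals. This reveals all terminal arcs. If one is open, the team gathers at the exit.

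The team gives up if no label can be selected or if a gate policy fails. The probability of the first kind of failure is at most
$$\sum_\ell(1-m_\ell^{-5\kappa})^{q_\ell}\le\sum_\ell m_\ell^{5\kappa-b}=\sum_\ell m_\ell^{-h-1}\le\frac1{4h}.$$
The probability of the second is at most $\kappa\sum_{r\ge0}2^{-(r+h+\kappa+3)}\le1/(4h)$. The terminal arcs are independent of both events, which gives the stated success probability.

Let $Y_r$ be the cost paid through layer $D$, plus the cost of the gate policies run in layers $D+1,\dots,T-r$. The first part is at most $\kappa(L+K/D)=2\kappa L$. By (4),
$$E[Y_r]\le2\kappa4^{-j}+\sum_{r'=r}^j4\kappa^22^{-j-r'}\le9\kappa^22^{-j-r}.$$
Up to the end of layer $T-r$, the traversed arcs form a connected subgraph of total weight at most $Y_r$. Each of the $\kappa$ gatherings in that layer thus costs at most $\kappa Y_r$. Visiting the terminals and gathering at the exit costs at most $\kappa(2Y_0+3L)$. Since $\kappa\ge2$, the expected total is at most
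$$(9\kappa^2+18\kappa^4+18\kappa^3+3\kappa)2^{-j}\le32\kappa^42^{-j}.\qquad\square$$

### Amplifying the gap

Recursive composition of covering gadgets is also used in (Halperin and Krauthgamer 2003), to prove hardness of approximation. Here each level doubles the advantage of the team.

**Theorem 2** *There is a constant $C$ such that for every $j\ge0$ some gadget $H_j$ satisfies (1) and has $|H_j|\le C^j$. Its weights are at most $1$, and each arc $e$ is open with probability $2^{-z_e}$ for an integer $0\le z_e\le|H_j|$.*

**Proof:** We continue the induction. Form a *chain* of $h$ independent stages by identifying the exit of each with the entry of the next. Multiply the weights in stage $i$ by $Q^{1-i}$.

**(1:) The chain is hard.** Fix a $k$-agent policy. Put $x_0=1$ and $x_i=Q^{-i}\Pr[\text{the exit of stage }i\text{ is visited}]$. By Lemma 2, $x_0\ge x_1\ge\dots\ge x_h$, and the expected cost in stage $i$ is at least
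$$K\big(x_{i-1}/4-\kappa^K(x_{i-1}-x_i)\big).$$
If $x_i\ge(1-\eta)x_{i-1}$, this is at least $Kx_h/8$. If that condition holds for at least $h/2$ stages, the total is at least $Khx_h/16$.

Otherwise it fails for at least $h/2$ stages with $i\ge2$. Then $x_h\le(1-\eta)^{h/2}x_1\le x_1/(Kh)$. By Lemma 2 and (5), the first stage alone costs at least $Qx_1\ge Khx_h/5$.

In both cases the cost is at least $Khx_h/16$. So the chain is $\tau^*$-hard, where $\tau^*=KhQ^{-h}/16$.

**(2:) The chain is easy.** The team applies Lemma 3 to successive stages and stops at the first failure. It enters stage $i$ with probability at most $Q^{i-1}$, which cancels the scaling of that stage. Since $(1-\frac1{2h})^h\ge1/2$, the chain is $(32h\kappa^42^{-j},\,Q^h/2)$-easy.

Let $H_{j+1}$ be the parallel composition of $\lceil2Q^{-h}\rceil$ chains, with all weights divided by $\tau^*$. By Lemma 1(b) it is $1$-hard. The team succeeds with probability at least $1-1/e>1/2$, at expected cost at most
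$$\frac{128h\kappa^42^{-j}Q^{-h}}{\tau^*}=\frac{2048\kappa^4}K2^{-j}\le\kappa2^{-j-1}.$$
This proves (1) for $j+1$.

**(3:) Size.** Layer $T-r$ of a stage has $\kappa(K4^r)^{2b}$ gates, each with $(r+h+\kappa+3)(|H_{j-r}|+2)$ arcs. At most $\kappa(K4^r)^{5b}$ links enter it. The first $D$ layers contain at most $2\kappa D^{10b+1}$ arcs, where $D=K4^j$. The number of remaining arcs in a stage is constant, as is the number of stages in $H_{j+1}$. So for some constant $C_1$,
$$|H_{j+1}|\le\sum_{r=0}^jC_1^{r+1}|H_{j-r}|.$$
With $C=2C_1$, induction gives $|H_{j+1}|\le C^{j+1}\sum_r2^{-r-1}\le C^{j+1}$.

Weights in an unscaled stage are at most $1$, and $Q^{1-i}\le\tau^*$, so the weights of $H_{j+1}$ are at most $1$. The only new nonzero exponents $z_e$ are $5\log_2m_\ell$ and $\log_2(1/\theta)<\log_2(4U)$. Both are smaller than the number of arcs in a stage. □

## Generalization to Undirected Graphs

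We now replace each arc by a bundle of disjoint paths whose uncertain edges lie at the tail end. From that end an open path is cheap to find. From the other end every attempt is expensive. Definition 3 is applied to undirected graphs using the ordinary sensing rule.

**Lemma 4** *For every $j\ge1$ there are an integer $\tau\ge2^j$ and an undirected graph $G_j$ that is $\tau$-hard and $(O(2^{-j}\tau),1/4)$-easy. Its edges have weight $1$ and are sure or fair. Its maximum degree is $3$, and its entry and exit have degree $1$. Both $\tau$ and its number of vertices are $2^{O(j)}$.*

**Proof:** Let $M=|H_j|$, and let $B$ be the least power of two with $B\ge2^{j+2}M^2$. Put $W=B^4$ and $\tau=W/2$.

Replace each vertex $v$ of $H_j$ by a sure path $P_v$. Its first vertex is the *base*, and it has one further vertex, a *port*, for each arc at $v$. The entry and exit of $G_j$ are the bases of the entry and exit of $H_j$. Replace each arc $e=(u,v)$, of weight $w(e)$, by the following parts.

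- The *near rail* and the *far rail* are sure paths with $B^2$ vertices each.
- The *connector* joins the port of $e$ in $P_u$ to an end of the near rail. It consists of one sure edge and $z_e$ fair edges.
- For each $i\le B^2$, a *lane* joins the $i$-th vertices of the two rails. Starting from the near rail, it consists of a *lock* of $\log_2B$ fair edges followed by $B^3$ sure edges.
- The *road* is a sure path of $\lfloor w(e)W\rfloor+1$ edges from an end of the far rail to the port of $e$ in $P_v$.

The degrees are as claimed, and there are $O(MB^5)=2^{O(j)}$ vertices. Identify the event that $e$ is open with the event that its whole connector is open.

**(1:) $G_j$ is hard.** Fix a $k$-agent policy of expected cost $c$. A lane of $e=(u,v)$ is *probed* if an agent reaches the vertex between its lock and its sure part before $P_u$ has been visited. The probe is a *breach* if the whole lock is open.

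Before the first breach, no agent reaches the near rail or connector of an arc $(u,v)$ with $P_u$ unvisited. Hence the event that a given lane is probed with no earlier breach does not depend on that lane's lock. This event also requires walking the $B^3$ sure edges of the lane. The expected number of such probes is at most $c/B^3$, so
$$\Pr[\text{a breach occurs}]\le\frac c{B^3}\cdot\frac1B=\frac cW.$$

Next, simulate the policy in $H_j$ until the first breach. The simulator samples all locks itself. When an arc is revealed, it samples the connector conditionally on the status of that arc. Each agent is represented at the last vertex $v$ whose path $P_v$ it visited. Before a breach, a connector is observed only after the path of its tail has been visited, so the simulator has every observation it needs.

When an agent passes from $P_v$ to a different path $P_{v'}$, it walks through the replacement of an open arc $e$ whose tail has been visited. The corresponding move in $H_j$ is legal, and the agent has paid at least $w(e)W$. Since $H_j$ is $1$-hard, the exit is visited without a breach with probability at most $c/W$. Altogether it is visited with probability at most $2c/W=c/\tau$.

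**(2:) $G_j$ is easy.** Take the team policy for $H_j$. It learns nothing between successive first visits to vertices, so in each such period we may shorten every agent's walk to a simple path. There are at most $2M$ vertices, so the policy then makes at most $2\kappa M^2$ moves.

Imitate this policy in $G_j$. On first reaching $P_u$, an agent tours the reachable parts of the connectors, near rails and locks of the arcs leaving $u$. All these tours together cost $O(MB^3)$. The team gives up if an open arc has no open lock, which has probability at most $M(1-1/B)^{B^2}\le Me^{-B}\le1/4$.

Otherwise each move along an arc $e$ is imitated at cost $w(e)W+O(B^3)$. The success probability is at least $1/4$. The expected cost is at most $\kappa2^{-j}W+O(M^2B^3)=O(2^{-j}\tau)$. □

**Theorem 3** *For every $k\ge1$ there are constants $\gamma>0$ and $N_0$ with the following property. For all $n\ge k+1$ and $N\ge N_0n$, some instance with at most $N$ vertices satisfies*
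$$\mathrm{OPT}(n,k)\ \ge\ (N/n)^\gamma\cdot\mathrm{OPT}(n,k+1).$$
*All its weights are $1$, its blocking probabilities lie in $\{0,\,1/2,\,1-1/n\}$, and all vertices other than $s$ and $t$ have degree at most $3$. It has a sure path from $s$ to $t$, of some length $\tau$, such that $\mathrm{OPT}(n',k)=n'\tau$ for every $n'\le n$.*

**Proof:** Take $G_j$ and $\tau$ from Lemma 4. Join $s$ to $t$ by a sure path of $\tau$ edges, called the *safe path*. Add $4nj$ independent copies of $G_j$, each attached by three edges:

- a sure edge from $s$ to its entry;
- a *final edge*, open with probability $1/n$, from its exit to a new vertex;
- a sure edge from that vertex to $t$.

**(1:) At most $k$ active agents.** Consider any such policy for $n'\le n$ agents. Agents cannot pass through $t$. Until the exit of a copy is visited, they therefore enter and leave the copy only at its entry, and at most $k$ are inside at once. Their moves there can be performed by $k$ agents that wait at the entry when not needed. As in Lemma 1(a), the expected cost inside the copy is at least $\tau$ times the probability that its exit is visited.

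The final edge is not observed before the exit is visited. So the expected cost inside a copy is at least $n\tau$ times the probability that its exit is visited and its final edge is open.

Let $p$ be the probability that some agent reaches $t$ through a copy. Summing over the copies, the expected cost inside them is at least $n\tau p$. With probability $1-p$, all $n'$ agents traverse the safe path. The expected total is at least $n\tau p+n'\tau(1-p)\ge n'\tau$. Sending all agents along the safe path attains this value.

**(2:) $k+1$ active agents.** The team tries the copies in turn while the other agents stay at $s$. An attempt succeeds if the team reaches the exit and the final edge is open. This has probability at least $1/(4n)$.

Let $Y$ be the cost of entering a copy and running the policy of Lemma 4, so that $E[Y]=O(2^{-j}\tau)$. After a failure, the team returns to $s$ at cost at most $Y$. After a success, it proceeds to $t$, and the other agents follow one at a time. This adds at most $Y+2$ per agent, and happens only if the final edge is open. That edge is independent of $Y$. Including these additions, an attempt has expected cost at most
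$$2E[Y]+\tfrac1n\cdot n\,(E[Y]+2)=O(2^{-j}\tau).$$
The expected number of attempts is at most $4n$. All attempts fail with probability at most $e^{-j}$, in which case all agents take the safe path. Hence $\mathrm{OPT}(n,k+1)=O(2^{-j}n\tau)$.

The ratio of the two optima is thus $\Omega(2^j)$. The instance has at most $nC_2^j$ vertices for a constant $C_2\ge2$. Choose $j=\lfloor\log_{C_2}(N/n)\rfloor$. The theorem follows with $\gamma=1/(2\log_2C_2)$ and $N_0$ sufficiently large. □

Theorem 3 with $k=1$, together with Theorem 1, gives the following.

**Corollary 1** *There are absolute constants $\gamma>0$ and $N_0$ such that, for $n\ge2$ and $N\ge N_0n$, the supremum of $\mathrm{OPT}(n,1)/\mathrm{OPT}(n,n)$ over instances with at most $N$ vertices lies between $(N/n)^\gamma$ and $\min\{1+16\sqrt N,\,1+2N/n\}$.*

**Example 1** *Take $k=1$ and $n=2$ in Theorem 3. Every edge has unit length and is sure or fair. The optimal expected cost of a lone traveler is $\tau$. Two travelers who interleave their moves both reach $t$ at a combined expected cost of at most $2\tau(N/2)^{-\gamma}$. More generally, taking $n=k+1$ gives $\mathrm{OPT}(k,k)=\Omega(N^\gamma)\cdot\mathrm{OPT}(k+1,k+1)$.*

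## Discussion

The heuristics of (Bnaya et al. 2011) were evaluated between two benchmarks. The lower one was the optimal repeated-task policy. The upper one was the *cautious-blind* policy, which uses only sure edges. On the instances of Theorem 3 these benchmarks coincide, and both are polynomially worse than the interleaved optimum. Better sampling or more computation cannot help a sequential planner there. Likewise, no fixed cap on the number of active agents guarantees a constant or polylogarithmic approximation of the interleaved optimum on all graphs.

These are worst-case statements, and they rely on full knowledge sharing and free waiting. Our graphs are highly structured, and the exponent $\gamma$ given by the proof is tiny. The results do not predict large savings on ordinary road networks. They also do not address the disjoint-path conjecture of (Bnaya et al. 2011).

## Conclusions

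With independent blockages, the largest benefit of interleaving $n\ge2$ agents is polynomial in $N/n$, once this ratio is sufficiently large. For every fixed $k$, one more active agent can reduce the total cost by a polynomial factor, even though it must also travel to the target.

For two agents, the true exponent lies between our $\gamma$ and $1/2$, and determining it remains open. It would also be useful to know whether the benefit of interleaving is bounded on planar graphs.

## References

Ambainis, A. 1996. Communication complexity in a 3-computer model. *Algorithmica* 16(3):298–301.

Angel, O.; Benjamini, I.; Ofek, E.; and Wieder, U. 2008. Routing complexity of faulty networks. *Random Structures and Algorithms* 32(1):71–87.

Bnaya, Z.; Felner, A.; Fried, D.; Maksin, O.; and Shimony, S. E. 2011. Repeated-task Canadian traveler problem. In *SoCS*.

Bnaya, Z.; Felner, A.; and Shimony, S. E. 2009. Canadian traveler problem with remote sensing. In *IJCAI*, 437–442.

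Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45(4):634–652.

Fried, D.; Shimony, S. E.; Benbassat, A.; and Wenner, C. 2013. Complexity of Canadian traveler problem variants. *Theor. Comput. Sci.* 487:1–16.

Halperin, E., and Krauthgamer, R. 2003. Polylogarithmic inapproximability. In *STOC*, 585–594.

Lund, C., and Yannakakis, M. 1994. On the hardness of approximating minimization problems. *J. ACM* 41(5):960–981.

Nguyen, N., and Akella, S. 2026. Optimal UGV-UAV cooperative partitioning and inspection of shortest paths. arXiv:2604.25284.

Nikolova, E., and Karger, D. R. 2008. Route planning under uncertainty: The Canadian traveller problem. In *AAAI*, 969–974.

Nisan, N., and Wigderson, A. 1994. Hardness vs randomness. *J. Comput. Syst. Sci.* 49(2):149–167.

Papadimitriou, C. H., and Yannakakis, M. 1991. Shortest paths without a map. *Theor. Comput. Sci.* 84(1):127–150.

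Shiri, D., and Salman, F. S. 2019. On the randomized online strategies for the k-Canadian traveler problem. *J. Comb. Optim.* doi:10.1007/s10878-018-0324-4.

Stadler, M.; Banfi, J.; and Roy, N. 2023. Approximating the value of collaborative team actions for efficient multiagent navigation in uncertain graphs. In *ICAPS*.
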